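# The Rank That Removes Spurious Local Minima from Incomplete Matrix Regression under Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete Matrix Regression (IMR) and its special case Soft-Impute are analyzed as convex programs but computed from a nonconvex factorization with $r$ columns. We determine how large $r$ must be for the two to agree, without adding any incoherence penalty or constraint on the factors. We assume that the target and the regression part are bounded and that entries are sampled independently with comparable probabilities of product form. We also take the ridge penalty above its usual level by a factor of order $\sqrt{\ell}\,(r\log N)^{3/2}$, where $N$ counts the rows and columns and $\ell$ measures the range of the similarity matrices. Let $s$ be the rank of the signal, covariates included. Under uniform sampling with identity similarity matrices, with high probability every local minimum solves the convex program as soon as $r\ge s$. For similarity matrices with condition number $\kappa$, the same holds when $r\gtrsim s\log^2(2\kappa)$, and we show that this order is necessary. No condition is placed on the singular values of the target. In the model without covariates or intercepts, with at least $r$ missing entries in each row and column, it follows that alternating least squares converges to the convex solution from almost every starting point.

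## 1 Introduction

Ratings, traffic counts and drug–target interactions are commonly stored in large matrices of which only a small part is observed. Nuclear-norm regularization is a standard way to complete them, and its statistical theory concerns the solution of a convex program. At realistic sizes, however, one writes the latent matrix as a product $AB^\top$ of two thin factors, places a ridge penalty on each, and updates them in turn. This problem is not convex. The theory therefore describes the computed estimate only if the algorithm does not stop at a spurious local minimum.

Fouda, Labbe and Oualkacha (2026) recently extended this approach to Incomplete Matrix Regression (IMR), which adds intercepts, sparse covariate effects, and row and column similarity matrices. Their error bounds are for the convex program, while their algorithm works on the factors. They report that different initializations lead to the same solution. To our knowledge, no theorem explains this, even for the Soft-Impute objective of Hastie et al. (2015). Existing global results for matrix completion add a penalty on the row norms of the factors, which neither method uses.

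In this article, we study the factored objective with no such addition. We assume bounded signals, random sampling with comparable probabilities of product form, and a tuning parameter above the level given in (4) below. There are three contributions.

First, we prove that every local minimum solves the convex program once the working rank passes a threshold. For identity similarity matrices and uniform sampling, the rank $s$ of the signal suffices. In general, a rank of order $s\log^2(2\kappa)$ suffices, where $\kappa$ is the condition number of the similarity matrices.

Second, we show that the squared logarithm is necessary. Below that order, similarity matrices can create local minima whose objective is more than a hundred times the optimum, even with complete and noiseless data.

Third, for the model without covariates or intercepts, we prove that above the threshold the alternating least-squares updates reach the convex solution from almost every initialization, provided that no row or column is almost complete.

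The article proceeds as follows. Section 2 describes the model, reviews the literature and states the results. Section 3 discusses their limits. All proofs are in the Appendices.

## 2 Main Results and Related Work

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entry-wise, and $|\cdot|$ is the Euclidean norm of a vector or the size of a set. The largest Euclidean norm of a row or column of $G$ is $\varrho(G)$. The Hadamard product is $\circ$, and $x\wedge y=\min(x,y)$. For a symmetric matrix, $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue and $n_+(\cdot)$ is the number of positive eigenvalues. We set $N=n+m$.

### 2.1 The Model

We observe $Y=\Omega\circ(\Theta^*+\epsilon)\in\mathbb R^{n\times m}$, where $\Omega$ indicates the observed entries. Given covariates $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{q\times m}$, IMR fits

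$$\Theta=R(\theta)+AB^\top,\qquad R(\theta)=X\beta+\Gamma Z+\mathbf 1_n\Gamma_0^\top+\beta_0\mathbf 1_m^\top .$$

Here $A\in\mathbb R^{n\times r}$ and $B\in\mathbb R^{m\times r}$ are unconstrained, and $\theta=(\beta,\Gamma,\beta_0,\Gamma_0)$ ranges over a closed convex set $\mathcal T$. With $\mathcal P(\theta)=\lambda_\beta\|\beta\|_1+\lambda_\Gamma\|\Gamma\|_1$ and positive definite similarity matrices $S_r,S_c$, the objective is

$$\mathcal L(\theta,A,B)=\tfrac12\|\Omega\circ(Y-\Theta)\|_F^2+\tfrac{\lambda_m}{2}\left\{\operatorname{tr}(A^\top S_rA)+\operatorname{tr}(B^\top S_cB)\right\}+\mathcal P(\theta).\tag{1}$$

Minimizing over all factorizations of $M=AB^\top$, with any number of columns, gives the convex program

$$\min_{\theta\in\mathcal T,\;M}\ \tfrac12\|\Omega\circ(Y-R(\theta)-M)\|_F^2+\lambda_m\|S_r^{1/2}MS_c^{1/2}\|_*+\mathcal P(\theta).\tag{2}$$

Soft-Impute is the case $\mathcal T=\{0\}$, $S_r=I_n$, $S_c=I_m$.

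Let $E=\Omega\circ(Y-\Theta)$ be the residual matrix, and let $U\in\mathbb R^{N\times r}$ be $A$ stacked on $B$. We call $(\theta,A,B)$ *stationary* if $\theta$ minimizes $\mathcal L(\cdot,A,B)$ over $\mathcal T$ and

$$EB=\lambda_mS_rA,\qquad E^\top A=\lambda_mS_cB.\tag{3}$$

It is a *second-order point* if, in addition, the Hessian of $\mathcal L$ in $(A,B)$ is positive semidefinite. Every local minimizer is a second-order point. A point is *optimal* if its objective equals the minimum of (2). An optimal point minimizes (1) globally, and $(\theta,AB^\top)$ then solves (2).

### 2.2 Related Work

Hastie et al. (2015) show that their alternating algorithm approaches stationarity, and they give a test of optimality to be run afterwards. A second-order point whose factors are rank deficient is known to be optimal (Burer and Monteiro, 2005; Bach et al., 2008; Journée et al., 2010). The difficulty is to guarantee rank deficiency in advance.

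The closest global results are those of Ge et al. (2016, 2017) and Chen and Li (2019). They add a penalty that keeps the rows of the factors short. Without noise they exclude spurious local minima, and with noise they show that local minima lie near the truth. Ma et al. (2020) and Chen et al. (2020) need no such penalty. However, they follow one well-initialized trajectory, and they impose conditions on the singular values of the target. Some assumption on the sampling is needed, since adversarial patterns or probabilities produce spurious minima (Cheng and Ge, 2018; Yalçın et al., 2022).

For strongly convex losses, Zhang (2022) and Ouyang et al. (2025) obtain thresholds on $r$ that are polynomial in the condition number of the loss. McRae (2024) bounds the rank of the convex solution and excludes spurious minima under a restricted isometry property. The singular-value count in our Appendix B.2 is in the spirit of that work. The completion loss has neither property.

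Graph penalties on the factors were studied by Rao et al. (2015). Wang et al. (2025) analyze a different graph-based method from a tailored initialization. Zilber and Nadler (2022) exclude bad local minima in inductive completion, where the factors lie in known low-dimensional subspaces.

### 2.3 Global Optimality of Local Minima

We consider the following assumptions.

**Assumption 1.** There are $c_0>0$ and an integer $s\ge1$ such that $\|\Theta^*\|_\infty\le c_0$ and, for all $\theta\in\mathcal T$, $\|R(\theta)\|_\infty\le c_0$ and $\operatorname{rank}(\Theta^*-R(\theta))\le s$.

If the IMR model holds with a latent matrix of rank $r^*$, we may take $s=r^*+p+q+2$. Without covariates and intercepts, $s=r^*$. Box constraints on the coefficients, as in the theory of Fouda et al. (2026), give the bound on $R(\theta)$.

**Assumption 2.** Each $S\in\{S_r,S_c\}$ satisfies $I\preceq S\preceq\kappa I$. Moreover, for every index $i$ there is a diagonal matrix $\Psi\succeq0$ with
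$$\Psi_{ii}=1,\qquad \operatorname{tr}\Psi\le\ell,\qquad \Psi S+S\Psi\succeq\Psi .$$

The bound $S\succeq I$ is a normalization, obtained by rescaling $A$, $B$ and $\lambda_m$. The choice $\Psi=I$ shows that $\ell=N$ is always allowed. For common similarity structures, $\ell$ is much smaller.

**Proposition 1.** *Let $I\preceq S\preceq\kappa I$.*

1. *If $S$ is block diagonal with blocks of size at most $g$, we may take $\ell=g$.*
2. *If $S-I$ is the Laplacian of a graph with nonnegative weights, we may take $\ell=\max_iS_{ii}$.*
3. *If the indices are distinct points of $\mathbb Z^d$ and $\sum_j|(S^{-1})_{ij}|e^{|i-j|/h}\le H$ for all $i$, we may take $\ell=C_d(1+\kappa^2hH)^d$.*

**Assumption 3.** The $\Omega_{ij}$ are independent $\operatorname{Bernoulli}(\pi_{ij})$ variables with $\pi_{ij}=\pi_0u_iv_j$, where $u_i,v_j\in[\omega,1]$ and $\omega>0$. Furthermore, $N\ge3$ and $N^{-1}\log N\le\pi_0\le1$.

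**Theorem 1.** *Let Assumption 3 hold. There are a constant $C$, depending only on $\omega$, and an event of probability at least $1-N^{-1}$, depending only on $\Omega$, on which the following is true. Take any errors $\epsilon$, any problem satisfying Assumptions 1 and 2, any $r\ge s$, and any*

$$\lambda_m\ge C\sqrt\ell\,(r\log N)^{3/2}\,\xi,\qquad\text{where}\quad \xi=\|\Omega\circ\epsilon\|_{\rm op}+c_0\sqrt{\pi_0N}.\tag{4}$$

*(i) If $S_r=I_n$, $S_c=I_m$ and $\pi_{ij}=\pi_0$ for all $i,j$, then every stationary point has $\operatorname{rank}(U)\le s$, and every second-order point is optimal.*

*(ii) In general, every stationary point satisfies*
$$\operatorname{rank}(U)<r_0:=C\,s\log^2\{2(\kappa\wedge\pi_0N)\}.$$
*If $r\ge r_0$, then every second-order point is optimal.*

*(iii) At any optimal point, let $\widehat\Theta$ be $\Theta$ with its entries truncated to $[-c_0,c_0]$. Then*
$$\frac{1}{nm}\|\widehat\Theta-\Theta^*\|_F^2\le \frac{C\,r\kappa^2\lambda_m^2}{\pi_0^2\,nm}.$$

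**Remark 1.** The errors enter only through $\xi$, so they may be dependent or heavy tailed. Suppose that they are independent, centered, $\sigma$-sub-Gaussian and independent of $\Omega$, and that $\pi_0N\ge\log^2N$. Then $\xi\lesssim(\sigma+c_0)\sqrt{\pi_0N}$ with high probability, by truncation and the bounds of Bandeira and van Handel (2016). When $s$, $\kappa$ and $\ell$ are bounded, a bounded $r$ suffices. For the smallest admissible $\lambda_m$, every local minimizer then has mean squared error of order at most
$$\frac{(\sigma^2+c_0^2)\log^3N}{\pi_0\,(n\wedge m)}.$$
This is the usual completion rate for bounded matrices (Klopp, 2014), up to logarithmic factors. Note also that $r_0$ never exceeds $Cs\log^2(2\pi_0N)$, however ill conditioned the similarity matrices are.

### 2.4 A Matching Lower Bound on the Rank

The next result shows that the gap between parts (i) and (ii) is real.

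**Theorem 2.** *There are absolute constants $c,C'>0$ with the following property. Let $s\ge2$, $\kappa>1$ and $s\le r\le c\,s\log^2\kappa$. Then there is a fully observed, noiseless problem without covariates or intercepts, with $\kappa\le N\le(s\kappa)^{C'}$, that satisfies Assumptions 1–3 and (4), and for which (1) has a local minimizer whose objective exceeds $100$ times the global minimum.*

Thus $s\log^2\kappa$ is the exact order of the working rank needed in the worst case. Taking $s$ fixed and $\kappa$ large shows that the term $\log^2(\pi_0N)$ cannot be improved in general either.

### 2.5 Convergence of Alternating Least Squares

Consider the model with $\mathcal T=\{0\}$, which Fouda et al. (2026) use for their bike-sharing data. Their updates solve

$$A^+B^\top B+\lambda_mS_rA^+=EB+AB^\top B,\qquad B^+A^{+\top}A^++\lambda_mS_cB^+=E^\top A^++BA^{+\top}A^+,\tag{5}$$

where $E$ is recomputed after each half-step. We take these updates as written, with no rebalancing of the factors between steps.

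**Theorem 3.** *In the setting of Theorem 1, let $\mathcal T=\{0\}$, and assume either the conditions of part (i) or $r\ge r_0$. Suppose that every row and every column has at least $r$ missing entries. Then, for Lebesgue-almost every initial $(A,B)$, the iterates (5) converge to an optimal point.*

## 3 Discussion

Under the stated assumptions, the working rank of IMR has a precise role. With identity similarity matrices and uniform sampling, it need only match the signal. With general similarity matrices, it may have to be larger by a factor of order $\log^2\kappa$, and that factor is enough.

Several questions remain open. First, the level (4) does not vanish with the noise, so our results say nothing about exact recovery. We also do not know whether its factor $\sqrt\ell\,(r\log N)^{3/2}$ is needed; it is large for similarity matrices of long range. Second, the proof uses the product form of the sampling probabilities. Third, Theorem 3 gives no rate and does not cover the Lasso updates, although Theorem 1 does cover the Lasso terms. Finally, Theorem 2 is a worst-case statement, and a particular kernel may need less.

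## Appendix A: Proof of Proposition 1

For part 1, let $\Psi$ indicate the block containing $i$.

For part 2, $S^{-1}$ has nonnegative entries and $S\mathbf 1=\mathbf 1$. Take $\Psi=\operatorname{diag}(\psi)$ with $\psi=S^{-1}e_i/(S^{-1})_{ii}$, so that $\operatorname{tr}\Psi=1/(S^{-1})_{ii}\le S_{ii}$. The inequality $2a_j(a_j-a_l)\ge a_j^2-a_l^2$ gives $2a_j(Sa)_j\ge a_j^2+(S(a\circ a))_j$ for every vector $a$. Multiply by $\psi_j$ and sum over $j$. Since $S\psi$ has nonnegative entries, the claim follows.

For part 3, put $t=1/(4\kappa^2hH)$ and $D=\operatorname{diag}(e^{-t|j-i|})_j$. Since $H\ge1/\kappa$, we have $th\le1$, and so $e^{tx}-1\le th\,e^{x/h}$ for $x\ge0$. Bounding row and column sums gives $\|DS^{-1}D^{-1}-S^{-1}\|_{\rm op}\le1/(4\kappa^2)$. Inverting gives $\|DSD^{-1}-S\|_{\rm op}\le1/3$, and hence $DSD^{-1}+D^{-1}SD\succeq I$. Take $\Psi=D^2$, whose trace is at most $C_d(1+1/t)^d$. ∎

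## Appendix B: Proof of Theorem 1

Write $\lambda=\lambda_m$, $\Pi=(\pi_{ij})$ and $\Lambda=(r\log N)^{3/2}$. The constants $C_1,C_2,\dots$ depend only on $\omega$.

The plan is to show that every stationary point has low rank. Stationary points need not be incoherent, but their fitted values on the observed entries are controlled. This lets us replace $\Omega$ by $\Pi$ after discarding a few rows and columns. What remains is a deterministic inequality between $r\times r$ matrices. We state four lemmas and prove them in Appendix C.

**Lemma 1.** *With probability at least $1-N^{-1}$, the following hold.*

*(a) Every row and column contains at most $6\pi_0N$ observed entries.*

*(b) For every $k$ and every $G$ of rank at most $k$,*
$$\|(\Omega-\Pi)\circ G\|_{\rm op}\le C_1\sqrt k\,(\log N)^{3/2}\left\{\varrho(\Omega\circ G)+\sqrt{\pi_0}\,\varrho(G)\right\}.$$

*(c) If $G$ is supported on $t$ rows, or on $t$ columns, then*
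$$\|\Omega\circ G\|_{\rm op}\le C_1\sqrt{\pi_0t+\log N}\;\varrho(\Omega\circ G).$$

This is the event in Theorem 1, and we work on it from now on.

**Lemma 2.** *Let $\operatorname{rank}(M)\le r$, $\varrho(\Omega\circ M)\le\rho$ and $\|M\|_\infty\le\rho/(C_2\Lambda)$. There are sets $\mathcal I$ of rows and $\mathcal J$ of columns, each of size at most $C_3\Lambda^2/\pi_0$, such that*
$$\|\Omega\circ M-\Pi\circ M^\circ\|_{\rm op}\le C_3\Lambda\rho,$$
*where $M^\circ$ is $M$ with those rows and columns set to zero.*

**Lemma 3.** *Let $\rho=5\sqrt\ell\,\xi$. At every stationary point, $\varrho(\Omega\circ AB^\top)\le\rho$, and every row of $U$ has squared norm at most $\rho^2/\lambda$.*

**Lemma 4.** *Let $V,W$ be symmetric, let the spectrum of $W$ lie in $[a,b]$ with $0<a<b$, and suppose that $n_+(VW+WV)\le s$. For each $z\in(0,1)$ there is a symmetric $\Phi$ with $\|\Phi\|_{\rm op}^2\le z$ and*
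$$n_+(V-\Phi V\Phi)\le s\,\lceil\log_4(b/a)\rceil\,\lceil\log_9(1/z)\rceil .$$

### B.1 Decomposition of the Residual

Fix a stationary point, and put $M=AB^\top$. Lemma 3 gives $\|M\|_\infty\le\rho^2/\lambda$, and (4) reads $\lambda\ge C\Lambda\rho/5$. Lemma 2 therefore applies when $C$ is large. Define $L=\lambda^{-1}\Pi\circ(\Theta^*-R(\theta))$ and

$$\lambda\Xi=\Omega\circ\epsilon+(\Omega-\Pi)\circ(\Theta^*-R(\theta))-(\Omega\circ M-\Pi\circ M^\circ).$$

Since $\Pi$ has rank one, $\operatorname{rank}(L)\le s$. By Lemmas 1(a), 1(b) and 2, $\|\lambda\Xi\|_{\rm op}\le C_4\Lambda\rho$.

In Sections B.1–B.3, we multiply $A$ and $B$ by $\sqrt{\pi_0/\lambda}$ and keep their names. This changes neither (3) nor $\operatorname{rank}(U)$. Let $D_1=\operatorname{diag}(u_i\mathbb I\{i\notin\mathcal I\})$ and $D_2=\operatorname{diag}(v_j\mathbb I\{j\notin\mathcal J\})$. For $C$ large, we obtain

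$$E/\lambda=L-D_1AB^\top D_2+\Xi,\qquad\|\Xi\|_{\rm op}\le\tfrac12.\tag{6}$$

Each rescaled row has squared norm at most $\pi_0\rho^2/\lambda^2\le25\pi_0/(C\Lambda)^2$. Writing $A_{\mathcal I}$ and $B_{\mathcal J}$ for the discarded rows, we also have

$$\|A_{\mathcal I}\|_F^2+\|B_{\mathcal J}\|_F^2\le\tfrac12,\qquad\|U\|_F^2\le\pi_0N.\tag{7}$$

The quadratic form $(a,b)\mapsto2a^\top Lb$ has at most $s$ positive eigenvalues. We use this fact in both cases below.

### B.2 The Rank Bound in Part (i)

Let $\mathcal V$ be the span of the eigenvectors of
$$\frac1\lambda\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}$$
with eigenvalue at least $1$. By (3), the columns of $U$ lie in the eigenspace for $1$, and those of $A$ stacked on $-B$ lie in the eigenspace for $-1$. By orthogonality, every $(a,b)\in\mathcal V$ satisfies $A^\top a=B^\top b$.

Take a unit vector $(a,b)\in\mathcal V$, and put $x=A^\top D_1a$ and $y=B^\top D_2b$. Since $u_i=v_j=1$, we have $x-y=B_{\mathcal J}^\top b_{\mathcal J}-A_{\mathcal I}^\top a_{\mathcal I}$. Hence $|x-y|^2\le1/2$ by (7). Using (6) and $-2x^\top y\le|x-y|^2/2$,

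$$1\le2a^\top Eb/\lambda=2a^\top Lb-2x^\top y+2a^\top\Xi b\le2a^\top Lb+\tfrac14+\tfrac12 .$$

The form $2a^\top Lb$ is thus positive definite on $\mathcal V$, and so $\operatorname{rank}(U)\le\dim\mathcal V\le s$.

If $\operatorname{rank}(U)=r$, then $r\ge s$ forces the columns of $U$ to span $\mathcal V$. In that case no eigenvalue exceeds $1$, that is,

$$\|E\|_{\rm op}\le\lambda.\tag{8}$$

### B.3 The Rank Bound in Part (ii)

Let $r'=\operatorname{rank}(U)$. We may assume that $r'>s$. After multiplying $U$ on the right by an orthonormal basis of its row space, we may also assume that it has $r'$ columns. Define

$$G=A^\top A+B^\top B\succ0,\qquad P=A^\top D_1A,\qquad Q=B^\top D_2B,\qquad K=A^\top EB/\lambda .$$

By (3), $K=A^\top S_rA=B^\top S_cB$. Therefore $G\preceq2K\preceq\kappa G$, and both $A^\top A$ and $B^\top B$ dominate $G/(2\kappa)$. Equation (6) gives

$$PQ+K-A^\top\Xi B=A^\top LB.\tag{9}$$

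**Step 1: regularization.** The matrices $P$ and $Q$ may be singular, so we set
$$F=G(I+G)^{-1},\qquad P_1=P+F/10,\qquad Q_1=Q+F/10.$$
Write $[T]=G^{-1/2}TG^{-1/2}$ for any $T$. The matrices $F$, $[F]$, $[P]$ and $[Q]$ have norm at most one, and $F$ commutes with $G$. Hence

$$\big\|[P_1Q_1-PQ]\big\|_{\rm op}=\big\|\tfrac1{10}F[Q]+\tfrac1{10}[P]F+\tfrac1{100}F[F]\big\|_{\rm op}\le0.21.\tag{10}$$

We claim that, with $\tau=40\,\omega^{-1}(\kappa\wedge\pi_0N)$,

$$G/\tau\preceq P_1\preceq1.1\,G,\qquad G/\tau\preceq Q_1\preceq1.1\,G.\tag{11}$$

The upper bounds are clear. By (7), $F\succeq G/(1+\pi_0N)$, which gives $P_1\succeq G/(20\pi_0N)$. Next, $A_{\mathcal I}^\top A_{\mathcal I}$ is dominated by both $G$ and $I$. Since $F^{-1}=G^{-1}+I$, it is dominated by $2F$. Consequently
$$\frac{\omega}{2\kappa}G\preceq\omega A^\top A\preceq P+2F\preceq20P_1 .$$
The same arguments apply to $Q_1$, which proves (11).

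**Step 2: few eigenvalues of $G$ are large.** By (9) and (10), the matrix $[P_1Q_1]=[P_1]G[Q_1]$ lies within $\kappa/2+1/2+0.21\le2\kappa$, in operator norm, of a matrix of rank at most $s$. By (11), $\lambda_{s+1}(G)\le2\kappa\tau^2$. We also have $\lambda_1(G)\le\pi_0N$ by (7). Together these give

$$\lambda_{s+1}(G)\le2\tau^3.\tag{12}$$

**Step 3: a Lyapunov inequality.** Add (9) to its transpose. Using $2K\succeq G$, the bound $A^\top\Xi B+B^\top\Xi^\top A\preceq G/2$, and (10), we obtain

$$P_1Q_1+Q_1P_1+0.08\,G\preceq A^\top LB+B^\top L^\top A .$$

Since $Q_1/20\preceq0.08\,G$, it follows that $n_+(P_1Q_1+Q_1P_1+Q_1/20)\le s$. Multiplying on both sides by $P_1^{-1/2}$ gives

$$n_+(VW+WV)\le s,\qquad\text{where}\quad V=P_1+I/40,\quad W=P_1^{-1/2}Q_1P_1^{-1/2}.$$

**Step 4: counting.** By (11) and (12), the spectrum of $W$ lies in $[1/(2\tau),2\tau]$, and $\lambda_{s+1}(V)\le3\tau^3$. Apply Lemma 4 with $z=1/(200\tau^3)$. Then $\lambda_{s+1}(\Phi V\Phi)\le3/200$, whereas $V\succeq I/40$. Hence $V-\Phi V\Phi$ has at least $r'-s$ positive eigenvalues, and

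$$r'\le s+s\,\lceil\log_4(4\tau^2)\rceil\,\lceil\log_9(200\tau^3)\rceil<r_0$$

for $C$ large.

### B.4 From the Rank to Optimality

This step is the standard argument recalled in Section 2.2. We return to the original scaling and define

$$H=\begin{pmatrix}\lambda S_r&-E\\-E^\top&\lambda S_c\end{pmatrix}.$$

Equation (3) says that $HU=0$.

A stationary point with $H\succeq0$ is optimal. To see this, take any $\theta'\in\mathcal T$ and any factors $A',B'$, with any number of columns. Convexity of the squared loss gives

$$\mathcal L(\theta',A',B')-\mathcal L(\theta,A,B)\ge\Big\{\mathcal P(\theta')-\mathcal P(\theta)-\langle E,R(\theta')-R(\theta)\rangle\Big\}+\tfrac12\operatorname{tr}(U'^\top HU').$$

The term in braces is nonnegative because $\theta$ minimizes $\mathcal L(\cdot,A,B)$ over $\mathcal T$. The last term is nonnegative because $H\succeq0$.

Now take a second-order point with $\operatorname{rank}(U)<r$, and a unit vector $w$ with $Uw=0$. For any $y\in\mathbb R^N$, replacing $U$ by $U+tyw^\top$ changes $\mathcal L$ by $t^2y^\top Hy/2+O(t^4)$. Hence $H\succeq0$, which proves (ii).

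In part (i), the only other possibility is $\operatorname{rank}(U)=r$. Then $H\succeq0$ by (8).

### B.5 The Error Bound

An optimal point is stationary. It remains a global minimizer when a zero column is appended to $U$, so $H\succeq0$ by Section B.4. Hence $\|E\|_{\rm op}\le\kappa\lambda$.

On the block $\mathcal I^c\times\mathcal J^c$, we have $\Pi\circ(\Theta^*-\Theta)=E-\lambda\Xi$. On that block, $\Theta^*-\Theta$ therefore has operator norm at most $2\kappa\lambda/(\omega^2\pi_0)$ and rank at most $2r$. Its squared Frobenius norm is at most $8r\kappa^2\lambda^2/(\omega^4\pi_0^2)$, and truncation can only reduce it.

There are at most $2C_3\Lambda^2N/\pi_0$ other entries, each with squared error at most $4c_0^2$ after truncation. By (4), they contribute at most $C_5\lambda^2/\pi_0^2$. This proves (iii). ∎

## Appendix C: Proofs of Lemmas in Appendix B

### C.1 Proof of Lemma 1

**Parts (a) and (c).** A sum of independent Bernoulli variables with mean at most $\mu$ exceeds $2\mu+h$ with probability at most $e^{-h}$. Taking $h=4\log N$ proves (a) with probability at least $1-N^{-3}$.

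A union bound also shows that, with probability at least $1-N^{-2}$, every block $\mathcal I\times\mathcal J$ contains at most $2\pi_0|\mathcal I||\mathcal J|+C_6(|\mathcal I|+|\mathcal J|)\log N$ observed entries.

Consider the bipartite graph of the observed entries in $t$ given rows. By the last bound, each of its subgraphs has a vertex of degree at most $d=4\pi_0t+2C_6\log N$. Remove such vertices one at a time, assigning to each its remaining edges. This writes $\Omega\circ G=G_1+G_2$ with disjoint supports, where $G_1$ has at most $d$ nonzero entries per row and $G_2$ has at most $d$ per column. By the Cauchy–Schwarz inequality,
$$|G_1y|^2\le d\sum_jy_j^2\sum_i(G_1)_{ij}^2\le d\,\varrho(\Omega\circ G)^2|y|^2 .$$
The same bound holds for $G_2^\top$. Columns are treated in the same way, which proves (c).

**Part (b).** Put
$$\Sigma(G)=\langle\Omega-\Pi,G\rangle,\qquad \nu(G)^2=\|\Omega\circ G\|_F^2+2\pi_0\|G\|_F^2 .$$
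We first show that, with probability at least $1-N^{-2}$,

$$|\Sigma(G)|\le C_7\sqrt{k(|\mathcal I|+|\mathcal J|)\log N}\;\nu(G)\tag{13}$$

for all $k,\mathcal I,\mathcal J$ and all $G$ of rank at most $k$ supported on $\mathcal I\times\mathcal J$.

We use self-normalization as in Bercu and Touati (2008). For real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Hence any centered variable $\zeta$ satisfies $\mathbb E\exp\{t\zeta-t^2(\zeta^2+\mathbb E\zeta^2)/2\}\le1$. Applying this to each $(\Omega_{ij}-\pi_{ij})G_{ij}$ gives, for fixed $G$ and $t>0$,
$$\mathbb P\left\{|\Sigma(G)|>h/t+t\,\nu(G)^2/2\right\}\le2e^{-h}.$$
If $\|G\|_F=1$, then $2/N\le\nu(G)^2\le3$. Let $t$ range over $2^j\sqrt h$ for integers $-1\le j\le\log_2N$. One of these values lies between $\sqrt h/(2\nu(G))$ and $\sqrt h/\nu(G)$. So $|\Sigma(G)|\le3\sqrt h\,\nu(G)$, except with probability $2(2+\log_2N)e^{-h}$.

The matrices of rank at most $k$ and unit Frobenius norm on $\mathcal I\times\mathcal J$ have an $N^{-2}$-net of size at most $(9N^2)^{k(|\mathcal I|+|\mathcal J|+1)}$ (Candès and Plan, 2011, Lemma 3.1). Passing to the nearest net point changes each of $\Sigma(G)$ and $\nu(G)$ by at most $1/N\le\nu(G)$. Take $h$ to be a large multiple of $k(|\mathcal I|+|\mathcal J|)\log N$. A union bound over $k\le N$, the two sets and the net proves (13).

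Now fix unit vectors $x\in\mathbb R^n$ and $y\in\mathbb R^m$. Order the coordinates of $x$ by decreasing magnitude. For $a\ge0$, let $\mathcal I_a$ hold the positions $2^a,\dots,2^{a+1}-1$, and let $\bar x_a$ be the largest magnitude there. Then $\sum_a2^a\bar x_a^2\le2$, and so
$$\sum_a2^{a/2}\bar x_a\le\sqrt{2(1+\log_2N)}.$$
Define $\mathcal J_b$ and $\bar y_b$ in the same way.

Let $G^{ab}$ be the restriction of $(x_iG_{ij}y_j)$ to $\mathcal I_a\times\mathcal J_b$. It has rank at most $k$. Summing by rows or by columns gives
$$\nu(G^{ab})^2\le\bar x_a^2\,\bar y_b^2\,(2^a\wedge2^b)\left\{\varrho(\Omega\circ G)^2+2\pi_0\varrho(G)^2\right\}.$$
Finally, $x^\top\{(\Omega-\Pi)\circ G\}y=\sum_{a,b}\Sigma(G^{ab})$ and $(2^a+2^b)(2^a\wedge2^b)\le2^{a+b+1}$. Applying (13) to each term and summing proves (b). ∎

### C.2 Proof of Lemma 2

By scaling, take $\rho=1$. Define
$$\mathcal I=\Big\{i:\sum_j\pi_{ij}M_{ij}^2>2\Big\},\qquad\mathcal J=\Big\{j:\sum_i\pi_{ij}M_{ij}^2>2\Big\}.$$
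These are the rows and columns whose size the sample understates. We bound $|\mathcal I|$, assuming that it is positive.

Form $M'$ by setting the rows outside $\mathcal I$ to zero and shrinking each row in $\mathcal I$ until $\sum_j\pi_{ij}M_{ij}'^2=2$. Each row of $M'$ has squared norm at most $2/(\omega^2\pi_0)$.

By the theorem of Kiefer and Wolfowitz (1960), finitely many vectors $a_i$ spanning at most $r$ dimensions admit probability weights $w_l$ such that $(a_i^\top b)^2\le r\sum_lw_l(a_l^\top b)^2$ for all $i$ and $b$. Apply this to the rows of $M'$, with $b$ a coordinate vector. The vector $f$ with entries $f_j=\max_i|M'_{ij}|$ then satisfies $|f|^2\le2r/(\omega^2\pi_0)$.

Let $G_{ij}=M_{ij}'^2/f_j$, with $0/0=0$. Then $\operatorname{rank}(G)\le r^2$ and $|G_{ij}|\le|M'_{ij}|\le|M_{ij}|$. With $t=\sqrt{\pi_0|\mathcal I|}$, it follows that
$$\varrho(\Omega\circ G)\le1,\qquad\sqrt{\pi_0}\,\varrho(G)\le\sqrt2/\omega+t\|M\|_\infty .$$
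On the other hand,
$$|\mathcal I|\le\sum_{i\in\mathcal I}\sum_j(\pi_{ij}-\Omega_{ij})M_{ij}'^2=\mathbf 1_{\mathcal I}^\top\{(\Pi-\Omega)\circ G\}f\le\sqrt{|\mathcal I|}\;|f|\;\|(\Omega-\Pi)\circ G\|_{\rm op}.$$
Lemma 1(b) now gives $t\le C_8\Lambda(1+t\|M\|_\infty)$. With $C_2=2C_8$, we conclude that $t\le2C_8\Lambda$. The same argument bounds $|\mathcal J|$.

The matrix $M-M^\circ$ is the sum of one part on the rows $\mathcal I$ and a disjoint part on the columns $\mathcal J$. Lemma 1(c) gives $\|\Omega\circ(M-M^\circ)\|_{\rm op}\le C_9\Lambda$.

Finally, $M^\circ$ has rank at most $r$, $\varrho(\Omega\circ M^\circ)\le1$ and $\sqrt{\pi_0}\varrho(M^\circ)\le\sqrt2/\omega$. Lemma 1(b) gives $\|(\Omega-\Pi)\circ M^\circ\|_{\rm op}\le C_9\Lambda$. Adding the two bounds completes the proof. ∎

### C.3 Proof of Lemma 3

Let $a_j$, $y_j$ and $z_j$ be the $j$-th rows of $A$, $\Omega\circ(Y-R(\theta))$ and $\Omega\circ AB^\top$. By Lemma 1(a),
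$$|y_j|\le\|\Omega\circ\epsilon\|_{\rm op}+2c_0\sqrt{6\pi_0N}\le5\xi .$$
Fix $i$, and take $\Psi$ from Assumption 2. By (3),
$$\frac\lambda2\sum_j\Psi_{jj}|a_j|^2\le\lambda\operatorname{tr}(A^\top\Psi S_rA)=\sum_j\Psi_{jj}\langle y_j-z_j,z_j\rangle\le\frac12\sum_j\Psi_{jj}\left(|y_j|^2-|z_j|^2\right).$$
Since $\Psi_{ii}=1$ and $\operatorname{tr}\Psi\le\ell$, we obtain $\lambda|a_i|^2+|z_i|^2\le25\ell\xi^2$. The argument for columns is identical. ∎

### C.4 Proof of Lemma 4

We adapt to inequalities the argument that gives eigenvalue decay in Lyapunov equations (Penzl, 2000; Beckermann and Townsend, 2017). For $t>0$, let $\Phi_t=(W-tI)(W+tI)^{-1}$. Then
$$V-\Phi_tV\Phi_t=2t\,(W+tI)^{-1}(VW+WV)(W+tI)^{-1},$$
which has at most $s$ positive eigenvalues.

For $\Phi=\Phi_{t_1}\cdots\Phi_{t_k}$, put $T_j=\Phi_{t_1}\cdots\Phi_{t_{j-1}}$. These matrices are symmetric and commute, so
$$V-\Phi V\Phi=\sum_{j=1}^kT_j\,(V-\Phi_{t_j}V\Phi_{t_j})\,T_j .$$
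Since $n_+$ is subadditive, $n_+(V-\Phi V\Phi)\le ks$.

Use the shifts $2a\cdot4^{j}$ for $0\le j<\lceil\log_4(b/a)\rceil$, each repeated $\lceil\log_9(1/z)\rceil$ times. Every $w\in[a,b]$ is within a factor of two of some shift $t$, and there $|w-t|/(w+t)\le1/3$. All other factors are at most one in absolute value. Hence $\|\Phi\|_{\rm op}^2\le z$. ∎

## Appendix D: Proof of Theorem 2

In Steps 1 and 2 we take $\lambda_m=1$ and call the similarity matrices $S_1,S_2$. We normalize them in Step 3.

**Step 1: a rank-one signal that occupies $g$ columns.** Let $h=g^{-1/2}$ and $t_i=e^{(i-1)h}$ for $i=1,\dots,g$. Put $T=\operatorname{diag}(t_i)$, $\zeta=(\sqrt{t_i})_i$ and
$$Q_{ij}=\frac{\sqrt{t_it_j}}{t_i+t_j}=\frac1{2\cosh\{(i-j)h/2\}},\qquad\text{so that}\quad TQ+QT=\zeta\zeta^\top .$$
The Fourier transform of $1/\{2\cosh(x/2)\}$ is $\pi/\cosh(\pi y)$. By Poisson summation, the symbol of the Toeplitz matrix $Q$ at $\varphi\in[-\pi,\pi]$ is
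$$\frac\pi h\sum_{l\in\mathbb Z}\frac1{\cosh\{\pi(\varphi+2\pi l)/h\}}\ge e^{-\pi^2/h}.$$
Therefore $e^{-10\sqrt g}I\preceq Q\preceq gI$. Also $I\preceq T\preceq e^{\sqrt g}I$. Define
$$A_0=T,\qquad B_0=Q^{1/2},\qquad E_0=QTQ^{-1/2},\qquad S_1=Q,\qquad S_2=E_0^\top Q^{-1}E_0 .$$
Then $E_0B_0=S_1A_0$ and $E_0^\top A_0=S_2B_0$. The matrix $H$ of Section B.4 is positive semidefinite, because its Schur complement vanishes. Hence $(A_0,B_0)$ is a global minimizer for the complete data
$$Y_0=A_0B_0^\top+E_0=(TQ+QT)Q^{-1/2}=\zeta\zeta^\top Q^{-1/2},$$
which has rank one. The number $\|Y_0\|_F$ and the eigenvalues of $S_1,S_2$ lie in $[e^{-C_{10}\sqrt g},e^{C_{10}\sqrt g}]$, where $C_{10}$ is absolute.

**Step 2: a larger signal that cannot enter.** Let $k=\lfloor s/2\rfloor$ and $g=\lceil r/k\rceil\le4r/s$. Take the direct sum of $k$ problems from Step 1, with sizes at most $g$ adding up to $r$. Keep the same symbols for the sum, and call its objective $f_0$. Its matrix $H$ is again positive semidefinite, so $(A_0,B_0)$ minimizes $f_0$.

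Let $\mu$ be $100$ times the largest Frobenius norm of the $k$ blocks of $Y_0$. Consider the problem with data and similarity matrices
$$Y_0\oplus\tfrac\mu2I_k,\qquad S_1\oplus\mu^2I_k,\qquad S_2\oplus10^{-6}I_k .$$
The data have rank $2k\le s$. Call the objective $f$. Split the factors into their first $r$ rows $A_1,B_1$ and their last $k$ rows $A_2,B_2$.

Since $A_0^\top A_0\succeq I$, we have $A_1^\top A_1\succeq I/4$ whenever $A_1$ is near $A_0$. In that case,
$$\begin{aligned}f&\ge f_0(A_1,B_1)+\tfrac12\|A_1B_2^\top\|_F^2+\tfrac12\big\|\tfrac\mu2I_k-A_2B_2^\top\big\|_F^2+\tfrac{\mu^2}2\|A_2\|_F^2\\&\ge f_0(A_0,B_0)+\frac{k\mu^2}8+\frac12\Big(\mu\|A_2\|_F-\frac12\|B_2\|_F\Big)^2 .\end{aligned}$$
At $(A_1,B_1,A_2,B_2)=(A_0,B_0,0,0)$, the objective equals $f_0(A_0,B_0)+k\mu^2/8$. This point is therefore a local minimizer, with objective at least $k\mu^2/8$.

For comparison, take $A_1=B_1=0$, $A_2=a[I_k,0]$ and $B_2=b[I_k,0]$, where $ab=\mu/2$ and $\mu a=10^{-3}b$. The loss is at most $5\cdot10^{-5}k\mu^2$, and the penalty is $5\cdot10^{-4}k\mu^2$. Their sum is less than $k\mu^2/800$.

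**Step 3: the assumptions.** Enlarge $C_{10}$ so that the bounds of Step 1 also cover $\mu$, $\mu^2$ and $10^{-6}$. Set $\lambda_m=e^{-C_{10}\sqrt g}$ and divide both similarity matrices by $\lambda_m$. The objective is unchanged. Their spectra now lie in $[1,\kappa]$ when $c$ is small, because $g\le4c\log^2\kappa$.

Finally, let $e=\mathbf 1_d/\sqrt d$. Replace the data $Y$ by $Y\otimes ee^\top$ and each similarity matrix $S$ by $S\otimes I_d$. Projecting the columns of both factors onto $\mathbb R^{r+k}\otimes e$ increases neither the loss nor the penalty, and on that subspace the objective is $f$. The local minimizer and both objective values therefore persist.

We now have $N=2(r+k)d$, $\pi_0=\omega=1$, and $\ell\le g$ by Proposition 1. We may take $c_0=\kappa\lambda_m/d$. The right side of (4), divided by $\lambda_m$, is at most
$$C\sqrt g\,(r\log N)^{3/2}\,\kappa\sqrt{4r/d}.$$
Since $g\le r\le s\kappa$, this is at most one when $d$ is a sufficiently large fixed power of $s\kappa$, rounded up. ∎

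## Appendix E: Proof of Theorem 3

We follow the strategy of Lee et al. (2019), adapted to a map that need not be invertible.

**Convergence.** Let $\mathcal M_1(\Delta)=\Delta B^\top B+\lambda_mS_r\Delta$. The first update in (5) is $A^+=A-\mathcal M_1^{-1}\nabla_A\mathcal L$. The objective is quadratic in $A$, with Hessian $\mathcal H_{11}\preceq\mathcal M_1$. The half-step therefore lowers $\mathcal L$ by at least $\lambda_m\|A^+-A\|_F^2/2$. The same holds for $B$, with the analogous operators $\mathcal M_2$ and $\mathcal H_{22}$.

Since $\mathcal L$ is coercive, the iterates $U_t$ are bounded. Consequently, $\|\nabla\mathcal L(U_t)\|_F$ is at most a fixed multiple of $\|U_{t+1}-U_t\|_F$. Thus, for some $\gamma>0$,
$$\mathcal L(U_t)-\mathcal L(U_{t+1})\ge\gamma\,\|\nabla\mathcal L(U_t)\|_F\,\|U_{t+1}-U_t\|_F,$$
and equal objective values imply equal iterates. For an analytic function, a bounded sequence with these two properties converges (Absil et al., 2005, Theorem 3.2). The limit is stationary.

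**A limit that is not optimal is unstable.** At such a point, Theorem 1 shows that the Hessian $\mathcal H$ has a negative eigenvalue. The Jacobian of one full iteration there is
$$J=I-\mathcal M^{-1}\mathcal H,\qquad\mathcal M=\begin{pmatrix}\mathcal M_1&0\\\mathcal H_{21}&\mathcal M_2\end{pmatrix}.$$
The matrix $\mathcal M+\mathcal M^\top-\mathcal H$ is block diagonal and positive definite. Put $\phi(x)=x^\top\mathcal Hx$ and $\delta=\mathcal M^{-1}\mathcal Hx$. For some $\gamma_1,\gamma_2>0$,
$$\phi(Jx)=\phi(x)-\delta^\top(\mathcal M+\mathcal M^\top-\mathcal H)\delta\le\phi(x)-\gamma_1|\mathcal Hx|^2\le\phi(x)-\gamma_2|\phi(x)| .$$
If $\phi(x)<0$, then $|\phi(J^tx)|$ grows geometrically. Hence $J$ has an eigenvalue of modulus greater than one.

Split the space into the $J$-invariant subspaces $\mathcal V_u\ne\{0\}$ and $\mathcal V_c$ that belong to eigenvalues of modulus greater than one and at most one. Choose norms in which $J$ expands $\mathcal V_u$ by at least $a$ and $\mathcal V_c$ by at most $b$, where $a>b>1$. Use the maximum of the two norms on the sum.

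On a small closed ball around the fixed point, the iteration differs from its linearization by an $\eta$-Lipschitz map, with $a-\eta>b+\eta$. Suppose that two orbits stay in this ball and initially differ by a nonzero element of $\mathcal V_u$. By induction, the $\mathcal V_u$ component of their difference remains the larger one and grows by a factor of at least $a-\eta$ at each step. This is impossible in a bounded set.

The closed set of points whose orbits stay in the ball thus meets each translate of $\mathcal V_u$ at most once. By Fubini's theorem, it is a null set.

**Preimages of null sets are null.** The smooth map $(A,B)\mapsto(A^+,B)$ has Jacobian determinant
$$\det(I-\mathcal M_1^{-1}\mathcal H_{11})=\det(\mathcal M_1)^{-1}\prod_{i=1}^n\det\Big(\sum_{j:\,\Omega_{ij}=0}b_jb_j^\top\Big),$$
where $b_j$ is the $j$-th row of $B$. Each sum has at least $r$ terms, so the determinant is nonzero almost everywhere. The map is then a local diffeomorphism outside a null set, and preimages of null sets are null. The same is true of the second half-step.

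The interiors of countably many of the balls above cover all stationary points that are not optimal. An orbit converging to such a point eventually stays in one of these balls. Its starting point therefore lies in a countable union of null sets. ∎
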